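\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\bibpunct{(}{)}{;}{a}{}{,}
\DeclareMathOperator{\Ga}{Gamma}
\DeclareMathOperator{\IG}{IG}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\SHD}{SHD}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cl}{\mathcal{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{W}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{center}
{\Large\bfseries Orienting Markov-Equivalent Nonparanormal DAGs from Ranks\\[0.25em]
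under Gamma and Inverse-Gamma Innovation Priors:\\[0.25em]
Closed-Form Scores and a Sharp Dichotomy}\\[1em]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent\textbf{Summary.}
Markov-equivalent directed acyclic graphs (DAGs) generate the same nonparanormal
distributions, so the directions on which they disagree are usually assumed known
or left undetermined. We show that, when the structural parameters are drawn from
the Normal--Gamma prior of Nazari and Arashi, this ambiguity is only local. Given
the equivalence class of any stable DAG of bounded degree on $p$ nodes, the ranks
of a fixed number of observations orient, with high probability, every edge that
cannot be reversed without reversing more than $C\log p$ edges. The sample size
does not depend on $p$, the rank posterior attains the bound, and the logarithm is
necessary. The same holds for the Inverse-Gamma prior unless its scale $b_0$ and
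the coefficient scale $\tau^2$ satisfy $2\tau^2b_0=1$. At that value every
procedure misorients, on average, a constant fraction of a chain, even with
infinitely many observations. Under a moment condition, no other innovation prior
fails in this way. We determine the minimax number of wrong arrows in every such
class up to a factor $\log p$, and up to a constant for skeletons of polynomial
growth. We also obtain the limiting rank posterior in closed form, as a product of
Bessel or Student-$t$ scores attached to the children of each node. On trees, the
normal-score plug-in posterior retains none of this directional information.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A DAG is fitted to signalling or expression data in order to learn which variable
acts on which. In the nonparanormal family \citep{liu2009} the data identify only a
latent correlation matrix, and conditional independence then determines the graph
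up to Markov equivalence \citep{verma1990,harris2013}. The remaining ambiguity can
be total: a cascade of $p$ variables is equivalent to the same cascade run
backwards. The familiar remedies do not apply. The latent innovations are Gaussian,
which excludes the argument of \citet{shimizu2006}, and the latent scales are
unobservable, which makes the equal-variance assumption
\citep{peters2014,chang2024} vacuous.

\citet{nazari2026} equip this family with two priors. The innovation variances are
independent Gamma or Inverse-Gamma variables, and the coefficients are
conditionally Gaussian. Their theory takes the causal ordering as known and
replaces the latent variables by normal scores. Within it, the posterior precisions
under the two priors differ by a term of order $1/n$. They propose an unknown
ordering and the rank likelihood of \citet{hoff2007} as extensions. We take both
steps, and find that the two priors can then differ in whether causal direction can
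be learned at all.

Priors of this kind are known not to be score equivalent \citep{geiger2002}, which
is usually counted as a defect \citep{nazari2026b}. \citet{dhir2024} argue instead
that independent priors on mechanisms carry evidence about direction. For two
linear Gaussian variables that evidence stays bounded as $n\to\infty$
\citep{lungu2026}. \citet{janzing2010} use generic high-dimensional mechanisms to
order two blocks of variables, by a criterion that depends on their scales. The
closest scale-free results rely on variance growing along the graph.
\citet{reisach2023} show that $R^2$ tends to one along chains with large weights.
\citet{ormaniec2025} orient all but one edge in each undirected component of a
forest, given the exact correlations, equal noise variances and weights exceeding
one in modulus. We know of no earlier guarantee for general bounded-degree
equivalence classes, for stable cascades in which variance does not accumulate, or
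for a sample size that is free of $p$.

Our starting point is a change of scale. Once each variable is divided by its
innovation standard deviation, the prior makes the vectors of \emph{outgoing}
coefficients independent across nodes. A large network therefore contains many
independent draws of a mechanism, however few observations there are. Reversing a
long path changes the law of the correlations near each of its nodes, unless the
prior has one special form. This parallels the time reversal of an autoregression
\citep{peters2009}, with one Inverse-Gamma family in the role of Gaussian noise.

There are four contributions. (i) We give the limiting rank posterior in closed
form (Theorem~\ref{thm:score}). (ii) We prove that a bounded number of observations
removes all long-range ambiguity from an equivalence class
(Theorem~\ref{thm:main}). (iii) We characterize the innovation priors for which
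orientation fails (Theorem~\ref{thm:dichotomy}). (iv) We give an explicit rule that
needs neither stability nor bounded out-degree (Theorem~\ref{thm:gamma}), and lower
bounds for every class (Theorem~\ref{thm:lower}).

Section~\ref{sec:model} describes the model, Section~\ref{sec:scores} the scores
and Section~\ref{sec:theory} the main theorems. Section~\ref{sec:disc} discusses
their limits. The proofs are in the Appendix.

\section{The nonparanormal DAG model with unknown ordering}
\label{sec:model}

Let $\D$ be a DAG on $p\ge2$ nodes, with parent sets $\pa(j)$, out-degrees $d_j$
and total degrees $\deg j$. The latent vector solves
\begin{equation}
Z_j=\sum_{k\in\pa(j)}L_{jk}Z_k+\varepsilon_j,\qquad \varepsilon_j\sim N(0,D_j),
\label{eq:sem}
\end{equation}
with independent innovations. Each observed variable is an unknown strictly
increasing function of the corresponding $Z_j$. Following \citet{nazari2026}, the
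parameters are drawn independently over nodes and edges as
\begin{equation}
D_j\sim\pi_D,\qquad L_{jk}\mid D_j\sim N(0,\tau^2D_j).
\label{eq:prior}
\end{equation}
Their two choices of $\pi_D$ are $\Ga(a,b)$, with density proportional to
$D^{a-1}e^{-bD}$, and $\IG(a_0,b_0)$, with density proportional to
$D^{-a_0-1}e^{-b_0/D}$. We call $\pi_D$ \emph{critical} if it is $\IG(a_0,b_0)$
with $2\tau^2b_0=1$.

As in \citet{hoff2007}, the prior on the covariance of $Z$ induces a prior on its
correlation matrix $\Sigma$. The law of the array $R_n$ of columnwise ranks of $n$
independent observations depends only on $\Sigma$. We write $\Prob_\D$ and $\E_\D$
for the joint law of the parameters and the data, and $\Var$ for variances computed
at fixed parameters. The \emph{rank posterior} is the posterior of $\D$ given
$R_n$.

Put $Y_j=Z_j/\sqrt{D_j}$. Then $Y$ has correlation matrix $\Sigma$, and
\begin{equation}
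Y=BY+e,\qquad e\sim N_p(0,I),\qquad
B_{jk}=\sqrt{v_k}\,\xi_{jk}\quad(k\in\pa(j)),
\label{eq:unit}
\end{equation}
where $v_k=\tau^2D_k$ and the $\xi_{jk}$ are independent standard normal variables,
independent of the $v_k$. Thus the columns of $B$ are independent.

\subsection{Equivalence classes and the orientation risk}

Let $\Cl$ be a Markov equivalence class. An edge $k\to j$ is \emph{covered} if
$\pa(j)=\pa(k)\cup\{k\}$. The \emph{chain components} of $\Cl$ are the connected
components of the graph formed by the edges whose direction varies over $\Cl$. We
use three standard facts.
\begin{itemize}
\item[(F1)] Two DAGs are equivalent exactly when they have the same skeleton and
v-structures \citep{verma1990}.
\item[(F2)] Reversing a covered edge preserves equivalence. Two equivalent DAGs are
joined by a sequence of such reversals that uses only edges on which they differ
\citep{chickering1995}. In particular the maximal in-degree is constant on $\Cl$.
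\item[(F3)] All nodes of a chain component have the same parents outside it. The
members of $\Cl$ are obtained by orienting the subgraphs induced by the components,
separately, without cycles or v-structures. Every node of a component is a source
of one such orientation \citep{andersson1997}.
\end{itemize}
Inside a component, a chordless path that starts at a source is directed away from
it, so the source is unique. We call a component $G$ \emph{initial} if it has no
outside parents. We write $r_G(\D)$ for its source under $\D$ and $\dist$ for
distance in its skeleton.

For $\D,\D'\in\Cl$, let $\SHD(\D,\D')$ count the edges that they orient
differently. The node sets of the connected components formed by these edges are
the \emph{clusters} of the pair. Let $\mu(\Cl)$ be the largest number of
node-disjoint covered edges in a member of $\Cl$. Such edges can be reversed
independently, so $\mu(\Cl)\le\log_2|\Cl|$. By \citet{choo2022}, $\mu(\Cl)$ is
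within a factor two of the number of single-node interventions needed to verify the
hardest member of the class. The orientation risk is
\begin{equation}
\Risk_n(\Cl)=\inf_{\widehat\D}\ \max_{\D_0\in\Cl}\ \E_{\D_0}\SHD(\widehat\D,\D_0),
\label{eq:risk}
\end{equation}
where $\widehat\D\in\Cl$ is a possibly randomized function of $R_n$. The value
$n=\infty$ means that $\Sigma$ is observed, so $\Risk_\infty\le\Risk_n$. The risk is
a worst case over graphs and an average over parameters. Some restriction on the
parameters is unavoidable, because every member of $\Cl$ can produce the same
matrices $\Sigma$.

\section{Orientation scores}
\label{sec:scores}

For a candidate $\D$, define the variance ratio
\begin{equation}
V_k(\D)=\frac{\Var(Z_k\mid Z_{\pa_\D(k)})}{\Var(Z_k\mid Z_l,\ l\ne k)},
\label{eq:V}
\end{equation}
a function of $\Sigma$. The precision matrix of $Y$ is $(I-B)^\top(I-B)$, so for
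the generating DAG $V_k=1+\sum_jB_{jk}^2$. A column of $B$ with $d$ free entries
and squared norm $x$ has density
\[
g_d(x)=\int(2\pi\tau^2D)^{-d/2}\,e^{-x/(2\tau^2D)}\,\pi_D(dD),\qquad g_0\equiv1 .
\]

\begin{theorem}[Limiting rank posterior]
\label{thm:score}
For any $\pi_D$, put
\begin{equation}
\Sc(\D)=\prod_{k=1}^pV_k(\D)^{(\deg k)/2}\,g_{d_k}\{V_k(\D)-1\}.
\label{eq:score}
\end{equation}
For equivalent DAGs $\D'$ and $\D$, the likelihood ratio based on $\Sigma$ is
$\Sc(\D')/\Sc(\D)$. Suppose the prior over all DAGs is constant and positive on the
class $\Cl$ of $\D_0$. Then, $\Prob_{\D_0}$-almost surely as $n\to\infty$, the rank
posterior converges to the distribution on $\Cl$ proportional to $\Sc$. For
$d\ge1$, the Gamma and Inverse-Gamma priors give, respectively,
\begin{align*}
g_d(x)&=\frac{2b^a}{\Gamma(a)(2\pi\tau^2)^{d/2}}
\Big(\frac{x}{2b\tau^2}\Big)^{(2a-d)/4}K_{a-d/2}\big(\sqrt{2bx}/\tau\big),\\
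g_d(x)&=\frac{\Gamma(a_0+d/2)}{\Gamma(a_0)(2\pi\tau^2b_0)^{d/2}}
\Big(1+\frac{x}{2\tau^2b_0}\Big)^{-a_0-d/2},
\end{align*}
where $K_\nu$ is the modified Bessel function.
\end{theorem}

The Bessel and Student-$t$ forms of \citet{nazari2026} thus reappear, with the
number of children in place of the sample size. Their plug-in posterior, which
treats the normal scores as if they were $Z$, behaves differently.

\begin{proposition}[The plug-in posterior on trees]
\label{prop:plugin}
Let $\Cl$ be the class of a tree without v-structures. For every $n$ and $\pi_D$,
the plug-in marginal likelihood is constant on $\Cl$. Under a uniform prior on the
class of a chain, a plug-in posterior draw therefore has at least $(p-1)/4$ wrong
arrows on average.
\end{proposition}

\section{Theoretical results}
\label{sec:theory}

The positive constants $c$, $C$ and $n_0$ depend only on the prior and on the
constants in the stated hypotheses. They never depend on $p$ or $\Cl$.

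\subsection{Orientation from a bounded number of observations}

\begin{condition}[Bounded degree and stability]
\label{cond:stable}
All degrees are at most $\Delta$. There is $\varrho<1$ such that
$\sum_{k\in\pa(j)}\E_\D B_{jk}^2\le\varrho$ for all $j$ and all $\D\in\Cl$.
\end{condition}

Under \eqref{eq:prior}, with maximal in-degree $s$, stability reads
$s\tau^2\E D_j\le\varrho$. It keeps $\E_\D\Var(Y_j)$ bounded at every depth. The
Gamma prior enters our upper bounds only through the next condition.

\begin{condition}[Light tails]
\label{cond:light}
In \eqref{eq:unit} the $v_k$ and $\xi_{jk}$ are independent, and the $\xi_{jk}$ are
centred Gaussian with variances in $[\kappa^{-1},\kappa]$. Moreover, either
\emph{(L1)} $\Prob(t\le v_k\le2t)\ge e^{-\kappa t}$ and
$\Prob(v_k>t)\le e^{-t/\kappa}$ for all $k$ and $t\ge\kappa$, or \emph{(L2)} every
$v_k$ equals one.
\end{condition}

Every Gamma prior satisfies (L1). Case (L2) goes outside \eqref{eq:prior}. It
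covers fixed unequal innovation variances with independent centred Gaussian
coefficients, provided all these variances lie in a compact subset of $(0,\infty)$.

\begin{theorem}[Markov equivalence is a local ambiguity]
\label{thm:main}
Assume Condition~\ref{cond:stable}. Assume also either
Condition~\ref{cond:light} or the prior \eqref{eq:prior} with a non-critical
Inverse-Gamma law. There is an estimator $\widehat\D\in\Cl$, computable in
polynomial time from the essential graph of $\Cl$ and $R_{n_0}$, such that for all
$\D_0\in\Cl$, all initial components $G$ and all $L\ge1$,
\begin{equation}
\Prob_{\D_0}\big\{\dist(r_G(\widehat\D),r_0)\ge L\big\}
\le C\sum_{r\in G:\ \dist(r,r_0)\ge L}e^{-c\dist(r,r_0)},\qquad r_0=r_G(\D_0).
\label{eq:source}
\end{equation}
This has the following consequences.
\begin{itemize}
\item[(i)] With probability at least $1-1/p$, every cluster of $(\widehat\D,\D_0)$
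has at most $C\log p$ nodes. On that event an edge is oriented correctly whenever
every $\D\in\Cl$ that reverses it has $\SHD(\D,\D_0)>C\Delta\log p$.
\item[(ii)] $\E_{\D_0}\SHD(\widehat\D,\D_0)\le C\log|\Cl|$. If every ball of radius
$L$ in the skeleton has at most $(L+1)^K$ nodes, the bound improves to
$C_K\,\mu(\Cl)$.
\item[(iii)] If $\D_0$ is drawn from any prior on $\Cl$ and $n\ge n_0$, then (i)
and (ii) also hold for a draw from the corresponding rank posterior.
\end{itemize}
\end{theorem}

A tree of bounded degree is therefore oriented up to $O(\log p)$ arrows, and a
chain up to $O(1)$ arrows. Under Condition~\ref{cond:light} the estimator needs only
$\kappa$, $\varrho$, $\Delta$ and the choice between (L1) and (L2). The Gamma
hyperparameters may thus be unknown and may vary between nodes.

\subsection{The exceptional prior}

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $\Delta\ge2$, and let $\pi_D$ in \eqref{eq:prior} be any law on $(0,\infty)$
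with $\tau^2\E D_j\le\varrho<1$ and $\E D_j^{-\Delta/2}<\infty$.
\begin{itemize}
\item[(i)] If $\pi_D$ is not critical, then $\Risk_{n_0}(\Cl)\le C\log|\Cl|$ for
every class satisfying Condition~\ref{cond:stable}.
\item[(ii)] If $\pi_D$ is critical, then the class of a chain, which has $p$
members, has $\Risk_\infty(\Cl)\ge cp$.
\end{itemize}
\end{theorem}

The critical priors include the natural choice $\tau=1$, $b_0=1/2$. Part (ii) rests
on classical beta--gamma identities \citep{lukacs1955,chamayou1991}; see
\citet{piccioni2024} for related characterizations of reversible scalar chains.
\citet{geiger2002} characterize the priors for which equivalent complete DAGs are
exactly indistinguishable. Part (i) is a quantitative counterpart for sparse graphs
and rank data.

\subsection{Arbitrary hyperparameters and hubs}

For light tails, both parts of Condition~\ref{cond:stable} can be dropped when
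$n=\infty$. This covers the Gamma prior on the whole model space of
\citet{nazari2026}, which restricts only the in-degree.

\begin{theorem}[An explicit orientation rule]
\label{thm:gamma}
Assume Condition~\ref{cond:light} and in-degrees at most $s$. There are thresholds
$M_k$, depending on the graph only through $\deg k$, such that every minimizer
$\widehat\D$ over $\Cl$ of $\#\{k:V_k(\D)\ge M_k\}$ satisfies
\[
\Prob_{\D_0}\big\{\SHD(\widehat\D,\D_0)>C(\log|\Cl|+x)\big\}\le2e^{-x}
\qquad(\D_0\in\Cl,\ x>0).
\]
In particular $\Risk_\infty(\Cl)\le C\log|\Cl|$.
\end{theorem}

\subsection{Lower bounds}

\begin{theorem}[Optimality]
\label{thm:lower}
Let $\pi_D$ be any Gamma or Inverse-Gamma law.
\begin{itemize}
\item[(i)] Every class satisfies $\Risk_\infty(\Cl)\ge c\,\mu(\Cl)$. If its
in-degrees are at most $s$, then $\log|\Cl|\le2(s+1)\mu(\Cl)\log(p+1)$.
\item[(ii)] There are classes of maximal degree two in which every estimator based
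on $\Sigma$ has, for some $\D_0$, a cluster of at least $c\log p$ nodes with
probability tending to one as $p\to\infty$.
\end{itemize}
\end{theorem}

For these two priors, the bounds $C\log|\Cl|$ are thus within a factor $\log p$ of
optimal in each individual class. In the setting of Theorem~\ref{thm:main} with
polynomial growth, $\Risk_n(\Cl)$ has exact order $\mu(\Cl)$ for all
$n_0\le n\le\infty$.

\section{Discussion}
\label{sec:disc}

Independent innovation priors say much more about direction in a large network than
two-variable calculations suggest. Apart from the critical prior, the Gamma and
Inverse-Gamma priors leave only clusters of logarithmic size unresolved in stable
networks of bounded degree. The rank posterior uses this information, whereas
substituting normal scores can erase it.

The conclusions require the parameters to follow a law of the stated kind. Under a
score-equivalent prior nothing can be learned within a class. Our finite-sample
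bounds take the class as given, and we do not bound the sample size needed to learn
it. The proofs use rare local events, so they yield no practical value of $n_0$,
and we report no simulations. Finding the smallest $n_0$, and treating
Inverse-Gamma priors without stability, remain open.

\appendix

\section{Orientation scores: proofs}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
\emph{Step 1: the likelihood ratio.} For a given DAG, $B$ and $\Sigma$ determine
each other, and $B$ has density $\prod_kg_{d_k}(V_k-1)$. By (F2) it suffices to
reverse one covered edge $k\to j$. With $S=\pa(k)$, write
\[
Y_k=\alpha^\top Y_S+e_k,\qquad Y_j=\beta Y_k+\eta^\top Y_S+e_j,\qquad
t=\sqrt{1+\beta^2}.
\]
The variables $Y_j'=Y_j/t$ and $Y_k'=tY_k$ satisfy
\[
Y_j'=t^{-1}(\beta\alpha+\eta)^\top Y_S+e_j',\qquad
Y_k'=\beta Y_j'+t^{-1}(\alpha-\beta\eta)^\top Y_S+e_k',
\]
where $e_j'=(\beta e_k+e_j)/t$ and $e_k'=(e_k-\beta e_j)/t$ are independent standard
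normal. So the map $B\mapsto B'$ keeps $\beta$ and rotates $(\alpha,\eta)$. It
divides the other $d_k-1$ entries of column $k$ by $t$, and multiplies the $d_j$
entries of column $j$ by $t$. Its Jacobian is $t^{d_j-d_k+1}=t^{\deg j-\deg k}$.
Also $V_k'=V_k/t^2$ and $V_j'=t^2V_j$, and the other ratios are unchanged. The
Jacobian therefore equals $\prod_l(V_l'/V_l)^{(\deg l)/2}$, which proves the
formula.

\emph{Step 2: the limit.} The $\sigma$-fields generated by $R_n$ increase, and
$\Sigma$ is measurable with respect to their limit because Kendall's tau is strongly
consistent. Given $\Sigma$, the ranks are independent of $\D$. By martingale
convergence, the rank posterior tends to the posterior given $\Sigma$. Since $B$ has
a density, $\Sigma$ is almost surely faithful to the generating DAG
\citep[Theorem~3.2]{spirtes2000}. Inequivalent DAGs thus give mutually singular
laws, and Step~1 identifies the limit. The two expressions for $g_d$ are the
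generalized inverse Gaussian integral and the Gamma integral.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
All columns of normal scores are permutations of one vector, and a plug-in node
score depends on the columns only through their inner products. All parentless
nodes therefore have the same score, and the score of $j$ with parent $k$ equals
that of $k$ with parent $j$. The marginal likelihood of any member of $\Cl$ consists
of one parentless factor and one factor for each edge. On a chain, a uniform source
has mean distance at least $(p-1)/4$ from any given node.
\end{proof}

\section{How equivalent DAGs differ}

\begin{lemma}[Clusters]
\label{lem:cluster}
Let $\D,\D'\in\Cl$. All nodes of a cluster $T$ have the same parents outside $T$,
and no ancestor of $T$ outside $T$ is a child of a node of $T$. Switching the
orientation from $\D$ to $\D'$ on any set of clusters gives a member of $\Cl$. There
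are at most $\mu(\Cl)$ clusters.
\end{lemma}

\begin{proof}
Let $k,j\in T$ be joined by a reversed edge, and let $u\notin T$ be a parent of $k$,
necessarily in both DAGs. One DAG contains $u\to k\to j$ and the other contains
$u\to k\leftarrow j$. By (F1), $u$ and $j$ are adjacent, and acyclicity gives
$u\to j$. Connectedness of $T$ proves the first claim. An outside ancestor of one
node of $T$ is then an ancestor of all of them, so it is a child of none.

After a switch, each node has its parent set from $\D$ or from $\D'$, so the
skeleton and v-structures are unchanged. Regard nodes outside all clusters as
singleton clusters. A directed cycle cannot stay inside one cluster. Each node at
which it leaves a cluster is a parent, in $\D$, of the whole next cluster. These
nodes would form a closed directed walk in $\D$, which is impossible. Finally, (F2)
applied to a single switch shows that every cluster contains a covered edge of $\D$.
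\end{proof}

\begin{lemma}[Tubes]
\label{lem:tube}
Let $\gamma$ be a shortest path from $r$ to $r'$ in an initial component $G$. Let
the tube $A$ consist of the nodes of $\gamma$ and their neighbours in $G$. Then $A$
is ancestral in every member of $\Cl$ in which $G$ has source $r$ or $r'$.

Suppose all degrees are at most $\Delta$, and put $\ell_G=\dist(r_G(\D),r_G(\D'))$.
Then every cluster of $(\D,\D')$ has at most $\Delta$ nodes, except for at most one
in each initial component $G$, which has at most $(\Delta+1)(\ell_G+1)$. Hence
\begin{equation}
\SHD(\D,\D')\le\Delta(\Delta+1)\Big\{\mu(\Cl)+\sum_{G\ \mathrm{initial}}\ell_G\Big\}.
\label{eq:shd}
\end{equation}
\end{lemma}

\begin{proof}
Let $u\in A$ be adjacent to $w\in G\setminus A$, so that $u\notin\gamma$. Follow
$\gamma$ from the source to the first neighbour of $u$, then go to $u$ and to $w$.
This path is chordless, so $u\to w$. Thus $A$ is ancestral.

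By Lemma~\ref{lem:cluster}, a cluster with an outside parent has at most $\Delta$
nodes. A cluster without one lies in an initial component and contains both of its
sources. No reversed edge leaves the tube between those sources, so the cluster lies
in that tube. Summing over at most $\mu(\Cl)$ clusters gives \eqref{eq:shd}.
\end{proof}

\section{Source localization: proof of Theorem~\ref{thm:main}}

The first lemma shows that light tails do not survive reversal. The reason is that
products of coefficients have heavier tails than their factors, as in the random
recursions of \citet{kesten1973}.

\begin{lemma}[A one-sided event]
\label{lem:event}
Assume Condition~\ref{cond:light}, and fix $K$ and $\epsilon>0$. There are
$\alpha>0$ and thresholds $M_k$, depending on the graph only through $\deg k$, with
the following properties for every DAG $\D$.
\begin{itemize}
\item[(i)] $\Prob_\D\{V_k(\D)\ge M_k\}\le\epsilon\alpha$ for every $k$.
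\item[(ii)] Let $i\to k\to j$ lie in an ancestral set $A$, each of the three nodes
having at most $K$ neighbours in $A$. There is an event of probability at least
$\alpha$, determined by the variables $v$ and $\xi$ of columns $i,k,j$, on which
\[
\frac{\Var(Y_m\mid Y_S)}{\Var(Y_m\mid Y_l,\ l\ne m)}\ge2M_m
\qquad\text{for } m\in\{k,j\}\text{ and all }S\subseteq A\setminus\{i,k,j\}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $t$ be large; the constants in this proof do not depend on $t$. Put $\nu=t$
under (L1) and $\nu=1$ under (L2), and set $M_k=\nu^2t^{1/2}(t+\deg k)$. Using
$\Prob(\chi^2_d\ge y)\le2^{d/2}e^{-y/4}$, we get
\begin{equation}
\Prob_\D\{V_k(\D)\ge M_k\}\le\Prob(v_k>\nu^2)
+\Prob\{\kappa\chi^2_{d_k}\ge t^{1/2}(t+d_k)/2\}\le e^{-ct^{3/2}}.
\label{eq:false}
\end{equation}
Let $o_m$ be the number of children of $m$ outside $A$, so that $\deg m\le K+o_m$.
The event in (ii) imposes four requirements:
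\begin{itemize}
\item $v_i,v_k,v_j\in[\nu,2\nu]$;
\item $\xi_{ki}^2,\xi_{jk}^2\in[t,2t]$;
\item $|\xi_{lm}|\le t^{-3}$ on every other edge $m\to l$ with $m\in\{i,k,j\}$ and
$l\in A$;
\item $\sum_{l\notin A}\xi_{lm}^2\ge o_m/(4\kappa)$ for $m\in\{k,j\}$.
\end{itemize}
The third involves at most $3K$ variables. Each inequality in the fourth has
probability at least $3/16$, by the Paley--Zygmund inequality. By independence, the
event has probability at least $\alpha:=e^{-Ct}$. Together with \eqref{eq:false},
this gives (i) for large $t$.

Define $h\in\R^A$ by $h_i=1$, $h_k=B_{ki}$, $h_j=B_{jk}B_{ki}$, and zero elsewhere.
Let $U=I-B_{AA}$, so that $U^\top U$ is the precision matrix of $Y_A$. The vector
$Uh$ differs from the $i$th unit vector by at most $3K$ terms, each of modulus at
most $\sqrt{2\nu}\,t^{-3}\cdot4\nu t\le6t^{-1/2}$. Hence $\|Uh\|^2\le2$ for large
$t$. If $w$ is supported on $S\cup\{m\}$ and $w_m=1$, the Cauchy--Schwarz inequality
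gives $h_m^2=(w^\top h)^2\le\Var(w^\top Y_A)\|Uh\|^2$. Therefore
$\Var(Y_m\mid Y_S)\ge h_m^2/2$, and the ratio in (ii) is at least $h_m^2V_m(\D)/2$.
On the event,
\[
h_k^2\ge\nu t,\qquad V_k(\D)\ge\nu\Big(t+\frac{o_k}{4\kappa}\Big),\qquad
h_j^2\ge\nu^2t^2,\qquad V_j(\D)\ge1+\frac{o_j}{4\kappa}.
\]
For both values of $m$ the ratio is at least $c\nu^2t(t+\deg m)=ct^{1/2}M_m$, which
exceeds $2M_m$ for large $t$.
\end{proof}

For the rest of this appendix assume Condition~\ref{cond:stable}. Expand $Y_m$ as a
sum over directed paths ending at $m$, each term being the product of the
coefficients on the path times the innovation at its start. The entries of $B$ have
independent symmetric signs, so distinct terms are orthogonal under $\Prob_\D$. A
path uses each column at most once, so
\begin{equation}
\text{the terms of length $q$ have total second moment at most $\varrho^q$.}
\label{eq:paths}
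\end{equation}
In particular $\E_\D\Var(Y_m)\le1/(1-\varrho)$.

Fix a shortest path $\gamma=(\gamma_0,\dots,\gamma_\ell)$ in an initial component,
with tube $A$. Call a member of $\Cl$ \emph{forward} if its source there is
$\gamma_0$, and \emph{backward} if it is $\gamma_\ell$. By Lemma~\ref{lem:tube} we
may restrict such DAGs to $A$, where they have no v-structures. Neighbours and
degrees now refer to $A$. For $0<u<\ell$, let $W_u$ be the ball of radius two around
$\gamma_u$.

\begin{lemma}[Local separation]
\label{lem:local}
Under the hypotheses of Theorem~\ref{thm:main} there are $n_0$, $\delta>0$ and
statistics $\phi_u\in[-1,1]$ such that $\E_\D\phi_u\ge\delta$ for all forward $\D$
and $\E_{\D'}\phi_u\le-\delta$ for all backward $\D'$. Each $\phi_u$ is a function
of the ranks of $n_0$ observations on $W_u$, taken from a fixed finite list. Under
the hypotheses of Theorem~\ref{thm:dichotomy}(i) the same holds, except that
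$\phi_u$ may depend on the pair $(\D,\D')$.
\end{lemma}

\begin{proof}
Write $W=W_u$ and $(i,k,j)=(\gamma_{u-1},\gamma_u,\gamma_{u+1})$. The nodes $i$ and
$j$ are not adjacent. Forward DAGs contain $i\to k\to j$ and backward DAGs contain
$j\to k\to i$. Only finitely many marked graphs, and orientations of them, can occur
on $W$.

\emph{Step 1: reduction to the correlation matrix.} It suffices to find, for each
marked graph, a continuous function $\psi$ on symmetric matrices with entries in
$[-1,1]$ such that
\begin{equation}
\E_\D\psi(\Sigma_{WW})-\E_{\D'}\psi(\Sigma_{WW})\ge c
\label{eq:gap}
\end{equation}
uniformly over forward $\D$, backward $\D'$ and their surrounding graphs. To see
this, let $\widehat\Sigma_{lm}=\sin(\pi\widehat\tau_{lm}/2)$, where
$\widehat\tau_{lm}$ is Kendall's tau. Given $\Sigma$, the statistic
$\widehat\tau_{lm}$ has mean $(2/\pi)\arcsin\Sigma_{lm}$ and variance at most $2/n$.
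By uniform continuity of $\psi$, half of the gap \eqref{eq:gap} survives for
$\psi(\widehat\Sigma_{WW})$ at some fixed $n_0$. An affine change gives $\phi_u$.

\emph{Step 2: light tails.} Let $N(j)$ be the set of neighbours of $j$, and put
\[
\Lambda=\Var(Y_j\mid Y_{N(j)\setminus\{k\}})\big/\Var(Y_j\mid Y_{N(j)}),
\]
a function of $\Sigma_{WW}$. As there are no v-structures, the denominator is the
variance of $Y_j$ given all other nodes of $A$. Apply Lemma~\ref{lem:event} on $A$
with $K=\Delta$ and $\epsilon=1/2$. A forward DAG has $\Lambda\ge2M_j$ with
probability at least $\alpha$. In a backward DAG, $k$ is not a parent of $j$, so
$\Lambda\le V_j(\D')$ and $\Lambda\ge M_j$ has probability at most $\alpha/2$.

The smallest eigenvalue of $\Sigma_{WW}$ satisfies
$\lambda_{\min}^{-1}\le\sum_{m\in W}\Var(Y_m)V_m(\D)$. In each term the two factors
are independent with bounded means. So $\Prob_\D(\lambda_{\min}<2\eta)\le\alpha/4$
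for a constant $\eta>0$. Take a continuous $\psi$ with values in $[0,1]$ that equals
one when $\Lambda\ge2M_j$ and $\lambda_{\min}\ge2\eta$, and vanishes unless
$\Lambda>M_j$ and $\lambda_{\min}>\eta$. This gives \eqref{eq:gap} with
$c=\alpha/4$.

\emph{Step 3: the local density.} In the remaining cases, $g_1,\dots,g_\Delta$ are
positive and continuous on $[0,\infty)$ and analytic on $(0,\infty)$. Use the
correlations on the edges as coordinates. The set $S=\pa(m)$ is a clique. With
$\sigma=\Sigma_{Sm}$ and $\delta_m=1-\sigma^\top\Sigma_{SS}^{-1}\sigma$, we have
\[
B_{ml}=(\Sigma_{SS}^{-1}\sigma)_l\sqrt{\delta_l/\delta_m}\qquad(l\in S).
\]
Given the correlations of earlier nodes, this maps the ellipsoid $\{\delta_m>0\}$
bijectively onto $\R^S$, with Jacobian
$\delta_m^{-|S|/2-1}\prod_{l\in S}\delta_l^{1/2}/\det\Sigma_{SS}$. The edge
correlations therefore have density
\begin{equation}
\prod_{m\in A}\frac{g_{d_m}(V_m-1)\;\delta_m^{(d_m-|\pa(m)|)/2-1}}
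{\det\Sigma_{\pa(m)\pa(m)}}
\label{eq:density}
\end{equation}
on the set where all clique submatrices are positive definite. Include in factor $m$
the indicator of this condition for the cliques containing $m$. That factor then
involves only edges among $m$ and its neighbours.

Let $\rho=(\Sigma_{ik},\Sigma_{kj})$, and let $\omega$ collect the other edge
correlations in $W$. Only the factors of $k$ and its neighbours involve $\rho$. So
$(\rho,\omega)$ has density $F(\rho,\omega)H(\omega)$, where $F$ is the product of
those factors and $H\ge0$. The function $F$ is determined by the orientation on $W$.
No clique contains both $i$ and $j$, so $F$ is positive and continuous for $\rho$ in
$J=[-\frac12,\frac12]^2$ and $\omega$ near zero.

Put $y=\rho_1^2/(1-\rho_1^2)$ and $z=\rho_2^2/(1-\rho_2^2)$. At $\omega=0$ a forward
DAG has $B_{ki}^2=y$ and $B_{jk}^2=z/(1+y)$, and the other coefficients entering $F$
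vanish. Hence
\begin{equation}
F(\rho,0)=\text{const}\cdot(1+y)^{e_1}(1+z)^{e_2}\,g_{d_i}(y)\,
g_{d_k}\Big(\frac z{1+y}\Big)
\label{eq:F}
\end{equation}
for some real $e_1,e_2$, with $d_i,d_k\ge1$. A backward DAG gives a function of the
same form with $y$ and $z$ exchanged. Let $\mathcal F$ and $\mathcal F'$ be the
finite sets of forward and backward functions $F(\cdot,0)$. For
Theorem~\ref{thm:dichotomy}(i), let each set contain only the function of the given
DAG. The next two steps show that no nontrivial nonnegative combination of
$\mathcal F$ equals one of $\mathcal F'$ on $J$.

\emph{Step 4: Inverse-Gamma priors.} Put $\lambda=2\tau^2b_0\ne1$. A forward
function is a negative power of $\lambda(1+y)+z$, multiplied by powers of $1+y$,
$1+z$ and $\lambda+y$. A backward function has the same form with $y$ and $z$
exchanged. An identity between the two combinations would extend analytically to the
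convex region
\[
\{y,z>-\min(1,\lambda),\quad\lambda(1+y)+z>0,\quad\lambda(1+z)+y>0\}.
\]
The last two boundary lines are distinct because $\lambda\ne1$. They cross at
$y=z=-\lambda/(1+\lambda)$, which exceeds $-\min(1,\lambda)$. Near the crossing there
is thus a boundary point at which only $\lambda(1+y)+z$ vanishes. There the forward
combination tends to infinity while the backward one stays bounded, a contradiction.

\emph{Step 5: general priors.} Suppose a forward and a backward function are
proportional. Let $d$ and $d'$ be the two out-degrees of $k$. Put $w=z/(1+y)$,
$w'=y/(1+z)$ and $\Psi_d(w)=\frac{d}{dw}\{w\frac{d}{dw}\log g_d(w)\}$. Applying
$\partial_y\partial_z$ to the logarithms gives
$\Psi_d(w)/(1+y)^2=\Psi_{d'}(w')/(1+z)^2$. Since $(1+w)(1+y)=(1+w')(1+z)$,
\[
(1+w)^2\Psi_d(w)=(1+w')^2\Psi_{d'}(w').
\]
The pair $(w,w')$ fills an open set, so both sides are locally constant. By
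analyticity and integration, $g_d(w)$ is proportional to $w^e(1+w)^{-e'}$ on
$(0,\infty)$. Here $e=0$ because $0<g_d(0)<\infty$, and $e'>0$ because $g_d$ vanishes
at infinity. Up to a constant, $g_d$ is the Laplace transform of the law of
$x=1/(2\tau^2D)$ weighted by $x^{d/2}$. By uniqueness of Laplace transforms, $x$ has
density proportional to $x^{e'-d/2-1}e^{-x}$. So $\pi_D$ is critical, a
contradiction.

\emph{Step 6: the test function.} By Steps~4--5 and Gordan's theorem of the
alternative, there is a continuous $\chi$, supported in the interior of $J$, whose
integral is positive against each function in $\mathcal F$ and negative against each
function in $\mathcal F'$. By continuity these integrals keep their signs, and stay
bounded away from zero, for $\|\omega\|_\infty\le2\epsilon$, where $\epsilon<1/2$ is
a small constant. Put $\psi=\chi(\rho)\zeta(\omega)$, where $\zeta\ge0$ is
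continuous, equals one for $\|\omega\|_\infty\le\epsilon$ and vanishes for
$\|\omega\|_\infty\ge2\epsilon$. Then $\E_{\D'}\psi\le0$. As $F$ is bounded on the
relevant set,
\[
\E_\D\psi\ge c\int\zeta H\,d\omega
\ge c'\,\Prob_\D(\rho\in J,\ \|\omega\|_\infty\le\epsilon).
\]
To bound this probability, condition on all entries being at most $\eta$ in modulus
in the column of every parent of a node of $W$. The conditioning event has
probability at least $c(\eta)>0$. It preserves the independence of the columns and
the symmetric signs, so \eqref{eq:paths} still holds if $\eta^2\le\tau^2\E D_j$. For
$m\in W$, the conditional mean of $\Var(Y_m-e_m)$ is then at most
$\Delta\eta^2/(1-\varrho)$. For small $\eta$, Markov's inequality shows that all
correlations in $W$ are at most $\epsilon$ in modulus with conditional probability at
least $1/2$. This proves \eqref{eq:gap}.
\end{proof}

\begin{lemma}[Exponential tests]
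\label{lem:test}
In either case of Lemma~\ref{lem:local}, the test that decides ``forward'' when
$\sum_{0<u<\ell}\phi_u>0$ has both error probabilities at most $Ce^{-c\ell}$.
\end{lemma}

\begin{proof}
We may assume $\ell\ge2$. By Lemma~\ref{lem:local}, it suffices to show that the sum
deviates from its mean by $\delta\ell/2$ or more with probability at most
$Ce^{-c\ell}$.

\emph{Step 1: finite-range approximation.} Give each node of $A$ a position, namely
an index $u$ such that the node equals or is adjacent to $\gamma_u$. Because $\gamma$
is a shortest path, adjacent nodes have positions differing by at most three, and the
nodes of $W_u$ have positions within three of $u$. Group the columns of $B$ and the
innovations of all $n_0$ observations by position. These groups are independent.

For $q\ge3$, let $Y^{u,q}$ solve \eqref{eq:unit} after the nodes with positions
outside $[u-q,u+q]$ are deleted. Let $\phi_u^q$ be $\phi_u$ computed from $Y^{u,q}$.
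For $m\in W_u$, the difference $Y_m-Y_m^{u,q}$ involves only paths of length at least
$(q-3)/3$. By \eqref{eq:paths}, its second moment is at most $C\varrho^{q/3}$. The
difference between two observations of $Y_m$ has density at most one, since it has an
independent $N(0,2)$ summand. For every $\eta>0$, the two rank arrays on $W_u$
therefore differ with probability at most $C\eta+C\varrho^{q/3}/\eta^2$. Hence, for a
constant $c_1>0$,
\begin{equation}
\Prob(\phi_u^q\ne\phi_u)\le Ce^{-c_1q}.
\label{eq:approx}
\end{equation}

\emph{Step 2: the approximation rarely fails.} Fix $Q\ge3$ and let
$X=\#\{u:\phi_u\ne\phi_u^Q\}$. For each such $u$, some event
$E_{u,q}=\{\phi_u^q\ne\phi_u^{q-1}\}$ with $Q<q\le\ell$ occurs. This event depends
only on the positions in $[u-q,u+q]$ and has probability at most $Ce^{-c_1q}$. By the
Vitali covering lemma, the intervals of the events that occur contain a disjoint
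subfamily of total size at least $X/3$. Events with disjoint intervals are
independent. Summing over disjoint families, with $\theta=c_1/4$, gives
\[
\E e^{\theta X/3}\le\prod_u\prod_{q>Q}\big(1+Ce^{\theta(2q+1)-c_1q}\big)
\le\exp\big(C\ell e^{-c_1Q/2}\big).
\]
For a large constant $Q$, it follows that $\Prob(X>\delta\ell/16)\le e^{-c\ell}$. By
\eqref{eq:approx} we may also assume that the means of $\sum\phi_u$ and
$\sum\phi_u^Q$ differ by at most $\delta\ell/8$.

\emph{Step 3: concentration.} Changing one group alters at most $2Q+1$ of the terms
$\phi_u^Q$. By the bounded-differences inequality, $\sum\phi_u^Q$ is within
$\delta\ell/8$ of its mean, except with probability $2e^{-c\ell}$. The three errors
total at most $3\delta\ell/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We combine the tests as in \citet{birge2006}. For each pair of nodes of an initial
component $G$, fix a shortest path between them and let Lemma~\ref{lem:test} choose a
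winner. Let $\omega(r)$ be the largest distance from $r$ to a node that beats it, or
zero if there is none. Choose $\widehat r$ to minimize $\omega$, and let $\widehat\D$
be any member of $\Cl$ with the chosen sources. There are at most $p^2$ tests, each a
sum of at most $p$ entries of a fixed table, and an orientation with given sources is
found by maximum cardinality search. The running time is thus polynomial.

If $\widehat r\ne r_0$, one of them beats the other, so
$\dist(\widehat r,r_0)\le\max\{\omega(\widehat r),\omega(r_0)\}=\omega(r_0)$. A union
bound over the nodes that could beat $r_0$ gives \eqref{eq:source}.

For (i), sum \eqref{eq:source} over the components with $L=C\log p$, and apply
Lemma~\ref{lem:tube}. If an edge is misoriented, switching its cluster alone reverses
it within $\Cl$ and changes at most $C\Delta\log p$ edges.

For (ii), \eqref{eq:source} gives $\E\ell_G\le C\log|G|$, and $\prod_G|G|\le|\Cl|$ by
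(F3). Now apply \eqref{eq:shd}. Under the growth bound, $\E\ell_G\le C_K$. Each
initial component with two or more nodes contains a covered edge, joining its first
two nodes, so there are at most $\mu(\Cl)$ such components.

For (iii), a posterior draw $\widetilde\D$ satisfies
$(\widetilde\D,R_n)\stackrel{d}{=}(\D_0,R_n)$, and $R_n$ determines $R_{n_0}$. The
distances from the sources of $\widehat\D$ to those of $\widetilde\D$ thus have the
same law as the distances to those of $\D_0$. The triangle inequality and
Lemma~\ref{lem:tube} complete the proof.
\end{proof}

\section{The dichotomy: proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
\emph{Step 1: non-critical priors.} Run the preceding tournament on the set $\Cl_G$
of all admissible orientations of $G$, measuring the distance between two
orientations by the distance between their sources. Lemma~\ref{lem:test} supplies a
test for each pair with distinct sources. As before,
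$\Prob(\ell_G\ge L)\le C|\Cl_G|e^{-cL}$, so $\E\ell_G\le C\log|\Cl_G|$. Since
$\prod_G|\Cl_G|\le|\Cl|$, inequality \eqref{eq:shd} proves (i).

\emph{Step 2: critical priors.} On the chain $1\to\dots\to p$, put
$y_u=\Sigma_{u,u+1}^2/(1-\Sigma_{u,u+1}^2)$ and $y_0=0$. By \eqref{eq:unit},
\begin{equation}
y_u=B_{u+1,u}^2\,(1+y_{u-1}),
\label{eq:chain}
\end{equation}
where the multipliers are independent with density $f(w)=w^{-1/2}g_1(w)$. In either
direction, the signs of the edge correlations are uniform and independent of
$(y_u)$. For a critical prior, $f(w)\propto w^{-1/2}(1+w)^{-a_0-1/2}$. The transition
density of \eqref{eq:chain} from $y$ to $z$ is then a constant multiple of
\[
z^{-1/2}(1+y)^{a_0}(1+y+z)^{-a_0-1/2}.
\]
It is reversible with respect to the density proportional to $y^{-1/2}(1+y)^{-a_0}$,
which is integrable because $a_0>1$. Let $P_*$ be the stationary law of
$(y_1,\dots,y_{p-1})$. Relative to $P_*$, the forward and backward laws have
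densities $c(1+y_1)^{-1/2}$ and $c(1+y_{p-1})^{-1/2}$. Choose a constant $K$ with
$P_*(y_1\le K)\ge3/4$. Both densities are at least $c(1+K)^{-1/2}$ on an event of
$P_*$-probability at least $1/2$. The total variation distance between the two laws
is therefore at most $1-c'$, uniformly in $p$. The two DAGs differ in $p-1$ edges,
and Le Cam's two-point bound gives (ii).
\end{proof}

\section{The explicit rule: proof of Theorem~\ref{thm:gamma}}

\begin{proof}
Take $\alpha$ and $M_k$ from Lemma~\ref{lem:event}, with $K=s+42s^3$ and
$\epsilon=1/(336s^2)$. Fix $\D'\in\Cl$. Let $T^*$ be the union of the clusters of
$(\D_0,\D')$ with at least three nodes, and put $N=|T^*|$.

\emph{Step 1: many disjoint triples.} A reversed edge points into a given endpoint in
one of the two DAGs, so each node meets at most $2s$ reversed edges. Choose a maximal
family of disjoint triples, each connected by reversed edges. Every node of $T^*$ is
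within two reversed edges of a chosen node, so there are at least $N/(21s^2)$
triples. At most $N/(42s^2)$ nodes of $T^*$ have more than $42s^3$ children in their
own cluster under $\D_0$. Discarding the triples that contain one leaves at least
$N/(42s^2)$.

\emph{Step 2: each triple can expose $\D'$.} If two reversed edges of a triple do not
form a directed path, they collide in exactly one of the two DAGs, and by (F1) the
triple is a triangle. In both cases the triple contains a path $i\to k\to j$ of
$\D_0$, and $i$ is the tail of a reversed edge within it. So its first node $m$ in a
topological order of $\D'$ is $k$ or $j$.

Let $A$ be the ancestral closure of the cluster in $\D_0$. By
Lemma~\ref{lem:cluster}, each of $i,k,j$ has at most $K$ neighbours in $A$, and
$\pa_{\D'}(m)\subseteq A\setminus\{i,k,j\}$. On the event of
Lemma~\ref{lem:event}(ii) we therefore have $V_m(\D')\ge M_m$. These events are
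independent across triples.

\emph{Step 3: a union bound.} Let $X'$ and $X$ count the nodes $k\in T^*$ with
$V_k(\D')\ge M_k$ and with $V_k(\D_0)\ge M_k$, respectively. Put
$\alpha'=\alpha/(42s^2)$. By Step~2, $X'$ dominates a binomial variable of mean at
least $\alpha'N$. The count $X$ is a sum of independent indicators with mean at most
$\alpha'N/8$. Chernoff's bounds give
\[
\Prob_{\D_0}(X'\le X)\le\Prob_{\D_0}(X'\le\alpha'N/2)+\Prob_{\D_0}(X\ge\alpha'N/4)
\le2e^{-\alpha'N/24}.
\]
With probability at least $1-2e^{-x}$, we thus have $X'>X$ for every $\D'$ with
$N\ge24(\log|\Cl|+x)/\alpha'$. Such a $\D'$ is not a minimizer, because switching
$T^*$ back stays in $\Cl$ and lowers the criterion. Finally, each remaining cluster is
a single edge, so $\SHD(\D',\D_0)\le sN+\log_2|\Cl|$. Integrating the tail gives the
bound on $\Risk_\infty$, the case $|\Cl|=1$ being trivial.
\end{proof}

\section{Lower bounds: proof of Theorem~\ref{thm:lower}}

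\begin{proof}
\emph{Step 1: one covered edge.} The precision matrix of $Z$ is $\sum_jw_jw_j^\top$.
The vectors $w_j$ are independent, with entry $D_j^{-1/2}$ at $j$, entries
$-\tau\xi_{jk}$ at $k\in\pa(j)$, and zeros elsewhere. Reversing a covered edge
$k\to j$ changes the laws of $w_k$ and $w_j$ only. Stack these two vectors as the rows
of $[\,N\ \ T\,]$. The block $N$, indexed by the common parents, has independent
$N(0,\tau^2)$ entries, and $T$ is an independent triangular $2\times2$ block.

By rotation invariance of $N$, the conditional law of the Gram matrix of
$[\,N\ \ T\,]$ given $T$ depends only on $T^\top T$. Under both orientations, $\Sigma$
is therefore obtained from $T^\top T$ by the same Markov kernel. The two laws of
$T^\top T$ have positive densities on the positive definite matrices and depend only
on $(\pi_D,\tau)$. So the two laws of $\Sigma$ are at total variation distance at most
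$1-c$. Assouad's lemma, applied to $\mu(\Cl)$ disjoint covered edges, gives
$\Risk_\infty(\Cl)\ge c\,\mu(\Cl)/2$.

\emph{Step 2: counting the class.} For each $\D\in\Cl$, choose a maximal family of
disjoint covered edges, and record its at most $2\mu(\Cl)$ endpoints with their parent
sets. These nodes meet every covered edge of $\D$. By (F2), any other member reverses
a covered edge of $\D$, so it has a different record. There are at most
$(p+1)^{2(s+1)\mu(\Cl)}$ records. This proves (i).

\emph{Step 3: many short chains.} Take $\lfloor p/(\ell+1)\rfloor$ disjoint chains of
$\ell$ edges, leave the other nodes isolated, and direct each chain from an
independent uniformly chosen end. By \eqref{eq:chain}, the densities of $(y_u)$ under
the two directions are both at least $e^{-C\ell}$ on $[1,2]^\ell$. The smaller
posterior probability of the two directions therefore has mean at least
$e^{-C\ell}/2$. Any estimated source is at distance at least $\ell/2$ from one of the
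ends. The chains are independent, also under the posterior. So the probability that
all estimated sources are closer than $\ell/2$ to the true ones is at most
\[
\big(1-e^{-C\ell}/2\big)^{\lfloor p/(\ell+1)\rfloor}.
\]
This tends to zero for $\ell=\lfloor(\log p)/(2C)\rfloor$. The path between a true
source and a different estimated source is a cluster, which proves (ii).
\end{proof}

\end{document}
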